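# Exact Backpropagation for Binary Networks on Neuromorphic Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which noisy neurons can be replaced by threshold neurons, one for one and in every network, without raising the loss. Among bounded rectified linear units with additive noise, the unit of Appuswamy et al. is the least noisy one with this property. It leads to a training rule for networks with binary neurons and binary synapses that takes one backward pass and is exactly unbiased at every depth and width. At the neurons, the rule is the straight-through estimator with no correction. We also show that unrestricted ternary weights need two binary cells each under any linear read-out.

## 1 Introduction

Neuromorphic chips save energy by communicating with spikes and storing one bit per synapse [3]. Networks for such chips are discontinuous in their parameters, yet they are trained by gradient descent [2]. The usual device is the straight-through estimator, which uses a threshold in the forward pass and the derivative of a ramp in the backward pass [4].

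In its usual forms this estimator is biased [4, 5], and in general it is not the gradient of any function [6]. The guarantees we know for binary activations concern two-layer networks [7, 8]. Score-function estimators are unbiased, but rely on control variates to limit their variance [9, 10]. Chung's rule [11] is unbiased and runs backwards through the network. It attaches a likelihood ratio to every neuron, and these ratios multiply along each path.

Appuswamy et al. [1], following an early proposal in [14], took another route. They train rectified linear units (ReLUs) that saturate at $T$, add uniform noise whose half-width grows to $T/2$, and finally substitute threshold neurons. Their justification is that binary signalling achieves the capacity of a sufficiently noisy amplitude-bounded channel [12, 13]. This leaves open whether the substitution preserves the loss of a network, and whether the gradients are those of any binary network.

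In this work we answer both questions. We give a necessary and sufficient condition for a noisy neuron to be replaceable by a binary one. It differs from the capacity criterion, but for uniform noise it first holds at exactly $T/2$. At that level the noisy network is a mixture of binary networks with the same weights, and backpropagation gives the exact gradient of their mean loss. We extend this to binary synapses and show that the noise level is optimal.

The one-neuron identity behind the uniform case is classical subtractive dither [15, 16]. Agustsson and Theis [17] used it to differentiate through the quantizer of an image codec, and theirs is the closest earlier work. Here the subtraction is absorbed into the thresholds, so that only spikes pass between neurons.

Section 2 fixes the model, and Section 3 characterizes the replaceable neurons. Section 4 gives the training rule. Section 5 contains the optimality results and the cost of ternary weights, and Section 6 concludes. The proofs are in the appendix.

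## 2 Noisy and binary networks

A network is a finite directed acyclic graph whose edges go from smaller to larger indices. Input nodes carry values $y_i\in[0,1]$. Every other node $j$ forms
$$z_j=b_j+\sum_i w_{ij}y_i .$$
Some nodes without outgoing edges are *score nodes*, and the loss $\ell$ is a function of their values $z_j$ and of the label. The remaining nodes are *neurons*. The *risk* is the expected loss.

In a *binary network* every neuron outputs $1[z_j\ge0]$.

A *noisy neuron* is a family of probability laws $P_z$ on $\mathbb R$. We require that it be weakly continuous in $z$, with $P_z=P_0$ for $z\le0$ and $P_z=P_T$ for $z\ge T$. In a noisy network each neuron draws $y_j$ from $P_{z_j}$ using fresh randomness.

The main example is $y=h(z)+\xi$, where
$$h(z)=\min\{1,\max\{0,z/T\}\}$$
and $\xi$ is independent noise. We measure outputs in units of the saturation level, so the final noise of [1] is uniform on $[-\frac12,\frac12]$. We call this neuron the *noisy ReLU*.

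On a TrueNorth core the weights factor as $w_{ij}=S_{ij}C_{ij}$ [1, 3]. The strength $S_{ij}$ is read from a table of neuron $j$ according to the type of line $i$. The connectivity bit $C_{ij}\in\{0,1\}$ is free. A symmetric kernel of [1] fixes $S$ and leaves the bits to be learned. We ignore the finite word length of the thresholds.

## 3 Neurons that are binary in law

For a signed measure $\nu$, write $|\nu|=\nu^++\nu^-$.

**Theorem 3.1.** *For a noisy neuron $(P_z)$ the following are equivalent.*

1. *For every noisy network built from this neuron, every data distribution and every bounded measurable loss, some binary network on the same graph has no larger risk.*
2. *There is a random triple $(\theta,\alpha,\beta)$ such that, for every $z$,*
$$Y(z)=\alpha+(\beta-\alpha)\,1[z\ge\theta] \tag{1}$$
*has law $P_z$.*
3. *For all $0=z_0<z_1<\dots<z_k=T$, we have the inequality of measures*
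$$\sum_{i=1}^k|P_{z_i}-P_{z_{i-1}}|\le P_0+P_T. \tag{2}$$

We call such a neuron *binary in law*. Comparing two devices over all losses is in the spirit of Blackwell [24]. Condition (2) turns the comparison into a calculation.

**Example 1 (uniform noise).** Let $D$ be uniform on $[-\frac12,\frac12]$, and put
$$s=1[z\ge T(\tfrac12-D)],\qquad y=s-D. \tag{3}$$
Write $p=h(z)$. For $D\ge\frac12-p$, the output $1-D$ sweeps $[\frac12,p+\frac12]$ at unit speed. For the other values of $D$, the output $-D$ sweeps $[p-\frac12,\frac12]$ at unit speed.

Thus $y-h(z)$ is uniform on $[-\frac12,\frac12]$ for every $z$, and $\mathbb Es=h(z)$. This is the identity of [15, 16]. The noisy ReLU is therefore binary in law, with $\beta-\alpha=1$.

**Example 2 (Gaussian noise).** Let $\xi$ have the centred normal density $f$ with variance $\sigma^2$. Condition (2) says that the variation of $f$ on each interval $[y-1,y]$ is at most $f(y-1)+f(y)$. This is automatic unless $0\le y\le1$, where it reads
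$$f(y)+f(y-1)\ge f(0).$$
At $y=\frac12+t$ the left side is $2f(\frac12)e^{-t^2/(2\sigma^2)}\cosh(t/(2\sigma^2))$. Its logarithm is concave in $t^2$, and the inequality is clear at $t=\pm\frac12$. So only $t=0$ matters, and the neuron is binary in law exactly when
$$\sigma\ge(8\ln2)^{-1/2}\approx0.425 .$$
Sufficiency also follows from the layered multishift coupling of D. B. Wilson [18].

Binary signalling already achieves capacity for $\sigma$ above approximately $0.30$ [12, 19]. Between the two values, a noisy neuron beats every threshold neuron on some task. The capacity criterion is therefore not sufficient.

## 4 Training

The parameters are the biases $b$, the strengths $S$, and connection probabilities $B_{ij}\in[0,1]$. We assume finitely many labels and a nonnegative loss that is continuously differentiable with bounded gradient. Cross-entropy is an example.

### 4.1 Neurons

Draw the following independently of each other and of the data:

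- $C_{ij}$, Bernoulli with mean $B_{ij}$, for each edge;
- $D_j$, uniform on $[-\frac12,\frac12]$, for each neuron, with $D_i=0$ at the inputs;
- $u_j$, logistic with scale $\lambda\ge0$, for each neuron and score node.

The forward pass is
$$z_j=b_j+u_j+\sum_iS_{ij}C_{ij}y_i,\qquad s_j=1[z_j\ge T(\tfrac12-D_j)],\qquad y_j=s_j-D_j. \tag{4}$$

For each draw, (4) is an ordinary binary network in the spikes $s_j$. Its weights are $S_{ij}C_{ij}$ and its biases are
$$b_j+u_j-\sum_iS_{ij}C_{ij}D_i-T(\tfrac12-D_j), \tag{5}$$
with the last term omitted at score nodes. These biases do not depend on the input.

We charge $\gamma\ge0$ per spike, and minimize
$$L(b,S,B)=\mathbb E\Big[\ell+\gamma\sum_js_j\Big].$$
The backward pass is the straight-through rule. Set $\delta_j=\partial\ell/\partial z_j$ at score nodes, and at neurons set
$$\delta_j=h'(z_j)\Big(\gamma+\sum_kS_{jk}C_{jk}\delta_k\Big). \tag{6}$$

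### 4.2 Weights

For $\lambda>0$, let $\psi$ be the density of $u_j$ and define
$$\rho_{ij}=\frac1{\psi(u_j)}\int_0^1\psi\big(u_j+(C_{ij}-r)S_{ij}y_i\big)\,dr. \tag{7}$$
This has a closed form in terms of the logistic function. Writing a finite difference as an integral and reweighting it is the idea that Chung [11] applies to neurons. Here the ratio belongs to a single synapse and never enters the recursion (6).

**Theorem 4.1.** *Suppose that $\lambda>0$, or that $\lambda=0$ and $\Pr(z_j\in\{0,T\})=0$ at every neuron. Then the following hold for every graph and every data distribution.*

1. *The straight-through estimator is unbiased:*
$$\frac{\partial L}{\partial b_j}=\mathbb E[\delta_j],\qquad \frac{\partial L}{\partial S_{ij}}=\mathbb E[C_{ij}y_i\delta_j].$$
2. *If $\lambda>0$, then*
$$\frac{\partial L}{\partial B_{ij}}=\mathbb E[\rho_{ij}S_{ij}y_i\delta_j],\qquad\text{and}\qquad|\ln\rho_{ij}|\le\frac{3|S_{ij}|}{2\lambda}.$$
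3. *The variables $(C,u,z,y,\delta)$ have the same joint law as in ordinary backpropagation through the network of noisy ReLUs with weights $S_{ij}C_{ij}$ and biases $b_j+u_j$.*
4. *Some deterministic binary network with strengths $S$ has risk, including the spike cost, at most $L$. For $\eta>0$, a random draw has risk at most $(1+\eta)L$ with probability at least $\eta/(1+\eta)$.*

By part 3, making the neurons binary adds no variance to the gradient of the noisy network. By part 2, the correction for a synapse is bounded independently of depth and width.

Since $L$ is affine in each $B_{ij}$, part 2 is also informative when $B$ is binary. One pass then gives an unbiased estimate of the effect of flipping each individual bit.

### 4.3 Convergence

Fix $S$ and $\lambda>0$, and write $v=(b,B)$. Let $\Pi$ clip the entries of $B$ to $[0,1]$. The standard analysis of projected gradient descent [20] now applies.

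**Corollary 4.2.** *The gradient of $L$ is Lipschitz with some constant $\kappa>0$, and the estimator has norm at most some constant $\Gamma$. Let $v_{t+1}=\Pi(v_t-g_t/\kappa)$, where $g_t$ averages $M$ independent estimates. Then*
$$\frac1n\sum_{t<n}\mathbb E\,\big\|\kappa\big(v_t-\Pi(v_t-\nabla L(v_t)/\kappa)\big)\big\|^2\le\frac{8\kappa L(v_0)}n+\frac{10\Gamma^2}M .$$

In a convolutional layer the parameters are shared, and their gradients are summed over positions. The draws must remain independent across positions. The resulting network fits the same cores, but its bits and thresholds can vary with position.

## 5 Results

### 5.1 The noise level

The next theorem shows that the final noise level of [1] cannot be lowered.

**Theorem 5.1.**

1. *Let $Y(z)$ have the form (1). Suppose that a surrogate derivative $\phi\in L^1[0,T]$ with $\int_0^T\phi=1$ is exact, meaning that*
$$\mathbb E\ell(Y(z))-\mathbb E\ell(Y(0))=\int_0^z\phi(t)\,\mathbb E\ell'(Y(t))\,dt$$
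*for $0\le z\le T$ and all bounded $C^1$ functions $\ell$ with bounded derivative. Then $\operatorname{Var}Y(z)\ge\frac1{12}$ on $[0,T]$. Equality holds only if $Y(z)$ is uniform on an interval of length one. The same conclusion holds for any noise $\xi$ that makes $h(z)+\xi$ binary in law.*
2. *Let the noise be uniform on $[-\epsilon,\epsilon]$ with $\epsilon<\frac12$, and let $\eta>0$. There are a graph and a task with $0$–$1$ loss on which a noisy network has risk at most $\eta$, while every binary network on that graph has risk at least $1-\eta$.*

The offsets in (5) also matter. Consider many neurons with $z=T/2$ whose outputs are averaged and compared with the target $\frac12$ in squared error. The noisy risk tends to zero. Simply thresholding every neuron at $T/2$ gives risk $\frac14$.

### 5.2 Networks

Conversely, binary networks with small integer weights can be simulated by noisy ReLUs with polylogarithmic overhead. The construction uses real weights and a deeper graph. It adapts the feedback idea of Schalkwijk and Kailath [21].

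**Theorem 5.2.** *Let a binary network have $N$ neurons, inputs in $\{0,1\}$, and integer weights with $\sum_i|w_{ij}|\le W$ at each neuron, where $W\ge1$. Let $0<\eta\le1/(4W)$, $0<p<\frac12$ and $R=\log_2(1/\eta)$. There is a network of $O(NR\log(NR/p))$ noisy ReLUs, with affine forms $\hat s_j$ in its outputs, such that on every input*
$$\Pr\big(|\hat s_j-s_j|\le\eta\text{ for all }j\big)\ge1-p.$$

### 5.3 Synapses

The networks of Section 4 use one cell per weight. Unrestricted weights in $\{-1,0,1\}$ are usually stored in two cells [2, 22], and avoiding this factor is the practical gain of [1]. Digital memory can approach $\log_23$ bits per ternary weight, but it must then decode them [23].

A crossbar reads its cells linearly. Its lines may carry arbitrary fixed functions of the input, and its outputs may be combined linearly. Once the types and tables are fixed, the weights it realizes are still an affine function of the cells. No such scheme improves on two cells.

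**Theorem 5.3.**

1. *If an affine map $A:\mathbb R^m\to\mathbb R^k$ satisfies $A(\{0,1\}^m)\supseteq\{-1,0,1\}^k$, then $m\ge2k$.*
2. *For every $\tau\in(0,1)$ there is $\eta>0$ with the following property. Let $\mathcal A$ be a family of at most $2^{\eta k}$ affine maps $\mathbb R^m\to\mathbb R^k$. Suppose that every $w\in\{-1,0,1\}^k$ satisfies $\|A(c)-w\|\le\eta\sqrt k$ for some $A\in\mathcal A$ and $c\in\{0,1\}^m$. Then $m\ge(2-\tau)k$.*

Part 2 allows small analog errors and reprogrammed tables. For a dense $n\times n$ layer, $k=n^2$, whereas the types and tables of a crossbar with $O(n)$ lines and neurons take $O(n)$ bits.

## 6 Conclusions

At the final noise level used in [1], a network of noisy ReLUs is exactly a random binary network. With its thresholds correlated as in (5), the straight-through estimator is a true stochastic gradient, and a network fit for deployment can be drawn with no expected loss.

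These results have limits. The objective $L$ averages over random thresholds, and its minimum can exceed that of the best binary network on the same graph. We prove convergence to stationarity, not to a global optimum, and we report no experiments. Theorem 5.3 concerns encodings that must represent every ternary layer.

## 7 Appendix

**Proof of Theorem 3.1.**

*2 implies 1.* Draw an independent triple for each neuron, and let the neuron output $Y(z_j)$. For each fixed input, induction along the graph shows that the outputs have the law of the noisy network.

For fixed triples this is a binary network. We absorb $\theta_j$ and $\sum_iw_{ij}\alpha_i$ into the bias of node $j$, and $\beta_i-\alpha_i$ into the weights leaving neuron $i$. By Fubini's theorem, the noisy risk is the average of the risks of these binary networks. One of them is at most the average.

*1 implies 3.* Put $\nu_i=P_{z_i}-P_{z_{i-1}}$, and suppose that (2) fails on a Borel set $E$. By the Hahn decomposition there are functions $\varphi_i$ with $|\varphi_i|\le1_E$ and $\int\varphi_i\,d\nu_i=|\nu_i|(E)$. Set $\varphi_0=-1_E$ and $\varphi_{k+1}=1_E$.

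Take the path with one input, one neuron and one score. The label $i$ is uniform on $\{0,\dots,k\}$, the input is $z_i/T$, and the loss at score $o$ is $\ell(o,i)=\varphi_{i+1}(o)-\varphi_i(o)$. For any scores $o_0,\dots,o_k$,
$$\sum_{i=0}^k\ell(o_i,i)=1_E(o_0)+1_E(o_k)-\sum_{i=1}^k\big(\varphi_i(o_i)-\varphi_i(o_{i-1})\big). \tag{8}$$

In a binary network the sequence $o_i$ changes value at most once. So the last sum has at most one nonzero term, which is at most $1_E(o_k)+1_E(o_0)$. Every binary network therefore has nonnegative risk.

For the noisy network with weights $T$ and $1$ and zero biases, the expectation of (8) is
$$P_0(E)+P_T(E)-\sum_i|\nu_i|(E)<0.$$
This contradicts statement 1.

*3 implies 2.* Fix a partition. Since $\sum_i\nu_i=P_T-P_0$, condition (2) says that
$$\mu=P_0-\sum_i\nu_i^-$$
is a nonnegative measure. Let $r_i$ be the common mass of $\nu_i^+$ and $\nu_i^-$.

With probability $r_i$, take $\theta=z_i$, draw $\alpha$ from $\nu_i^-/r_i$, and draw $\beta$ from $\nu_i^+/r_i$. With the remaining probability, take $\theta=T$ and draw $\alpha=\beta$ from the normalization of $\mu$. For $z_j\le z<z_{j+1}$, the law of $Y(z)$ is
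$$\mu+\sum_{i\le j}\nu_i^++\sum_{i>j}\nu_i^-=P_{z_j}.$$

For every partition, $\alpha\sim P_0$, $\beta\sim P_T$ and $\theta\in[0,T]$. The laws of the triples are therefore tight. Take a weak limit along partitions whose mesh tends to zero.

If $z$ is not an atom of the limiting $\theta$, then (1) is almost surely continuous in the triple. Weak continuity of $P_z$ then gives $Y(z)\sim P_z$. Such points $z$ are dense and $Y$ is right-continuous, so this holds for every $z$. ∎

**Proof of Theorem 4.1.** In (4), put $U_j=y_j-h(z_j)$ at each neuron. Condition on the data point, on $C$ and $u$, and on the $D_i$ with $i<j$. This fixes $z_j$ and all earlier $U_i$, and leaves $D_j$ uniform. By Example 1, $U_j$ is conditionally uniform on $[-\frac12,\frac12]$.

Hence the $U_j$ are independent uniform variables, independent of the data, $C$ and $u$. They satisfy
$$z_j=b_j+u_j+\sum_iS_{ij}C_{ij}y_i,\qquad y_j=h(z_j)+U_j. \tag{9}$$
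This is the network of noisy ReLUs. Define
$$\Lambda=\ell+\gamma\sum_jh(z_j)$$
through (9), with the sum over neurons. Since $\mathbb Es_j=\mathbb Eh(z_j)$, we have $L=\mathbb E\Lambda$ for all parameter values. The law of the driving variables in (9) does not depend on $b$ or $S$.

Almost surely no neuron has $z_j\in\{0,T\}$. For $\lambda>0$ this holds for every fixed $C$, because $u_j$ has a density and is independent of the other terms of $z_j$. Outside this null event, (6) is the chain rule for (9) with $U$ held fixed. So $\delta_j$ is the total derivative of $\Lambda$ with respect to $z_j$. This proves part 3.

We have $|y_i|\le\frac32$, and both $h$ and $\ell$ are Lipschitz. Thus $\Lambda$ is locally Lipschitz in $(b,S)$ with a deterministic constant. Dominated convergence gives part 1.

For part 2, fix an edge $ij$, and fix every driving variable of (9) except $C_{ij}$ and $u_j$. Then $a=S_{ij}y_i$ is fixed. Moreover $\Lambda=F(aC_{ij}+u_j)$ for a Lipschitz function $F$, and $\delta_j=F'(aC_{ij}+u_j)$ almost surely.

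The conditional mean of $\Lambda$ is affine in $B_{ij}$, with slope
$$\int\big(F(u+a)-F(u)\big)\psi(u)\,du=a\int_0^1\!\!\int F'(u+ra)\psi(u)\,du\,dr .$$
For either $c\in\{0,1\}$, the substitution $u+ra=t+ca$ turns this into
$$a\int F'(t+ca)\int_0^1\psi\big(t+(c-r)a\big)\,dr\,dt .$$
This is the mean of $a\delta_j\rho_{ij}$ over $u_j$ when $C_{ij}=c$. Averaging over the remaining variables gives the formula. The bound on $\rho_{ij}$ follows from $|(\ln\psi)'|\le1/\lambda$ and $|a|\le\frac32|S_{ij}|$.

Finally, $(C,D,u)$ is independent of the data. So $L$ is the mean risk of the binary networks (5). Part 4 follows by averaging and Markov's inequality. ∎

**Proof of Corollary 4.2.** Write $L=\sum_C\Pr_B(C)L_C(b)$. Each $L_C$ is a Lipschitz function convolved with logistic densities, so its first and second derivatives are bounded. The differences $L_C-L_{C'}$ are bounded uniformly in $b$, and $\Pr_B(C)$ is a polynomial in $B$. This gives $\kappa$. The constant $\Gamma$ comes from (6) and the bound on $\rho_{ij}$.

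Let $\Delta=v_{t+1}-v_t$ and $e=g_t-\nabla L(v_t)$. By Theorem 4.1, $\mathbb E\|e\|^2\le\Gamma^2/M$. The projection gives $\langle g_t,\Delta\rangle\le-\kappa\|\Delta\|^2$, so
$$L(v_{t+1})-L(v_t)\le-\tfrac\kappa2\|\Delta\|^2+\|e\|\|\Delta\|\le-\tfrac\kappa4\|\Delta\|^2+\|e\|^2/\kappa .$$
As $\Pi$ is nonexpansive, the squared norm in the statement is at most
$$2\kappa^2\|\Delta\|^2+2\|e\|^2\le8\kappa\big(L(v_t)-L(v_{t+1})\big)+10\|e\|^2 .$$
Sum over $t$ and use $L\ge0$. ∎

**Proof of Theorem 5.1.** *Part 1.* Put $\chi(z)=\mathbb Ee^{i\omega Y(z)}$ and $m(z)=\int_0^z\phi$. Exactness for sines and cosines gives
$$\chi(z)=\chi(0)+i\omega\int_0^z\phi\chi ,$$
so $\chi(z)=\chi(0)e^{i\omega m(z)}$. Thus $Y(z)$ has the law of $Y(0)+m(z)$. The function $m$ takes every value in $[0,1]$.

Let $\mu$ be the law of $Y(0)$. Since $Y(z)\in\{Y(0),Y(T)\}$ for $0\le z\le T$,
$$\mu(\cdot-t)\le\mu+\mu(\cdot-1)\qquad(0\le t\le1). \tag{10}$$
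The law of $\xi$ satisfies (10) for the same reason when $h(z)+\xi$ is binary in law.

Convolve (10) with a narrow Gaussian. Let $f$ be the smoothed density, and let $y_0$ maximize it. Then
$$2\ge\int\max_{0\le t\le1}f(y-t)\,dy\ge\int_{-\infty}^{y_0}f+f(y_0)+\int_{y_0}^\infty f=1+f(y_0).$$
For the second inequality, take $t=0$ when $y<y_0$, $t=y-y_0$ when $y_0\le y\le y_0+1$, and $t=1$ otherwise.

Removing the smoothing shows that $\mu$ has a density bounded by one. A variable $X$ with this law satisfies $\Pr(|X-c|>t)\ge1-2t$ for every $c$. Hence
$$\mathbb E(X-c)^2\ge\int_0^{1/2}2t(1-2t)\,dt=\tfrac1{12}.$$
Equality forces $|X-c|\le\frac12$ almost surely, and then the density equals one on that interval.

*Part 2.* Use the channel $X\mapsto X+\xi$ with $X\in\{0,\frac12,1\}$. Give $\frac12$ probability $q$, and give the endpoints equal probabilities. Let $Z$ record whether the output lies below, inside or above the gap $(\epsilon,1-\epsilon)$.

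Only $X=\frac12$ reaches the gap, which it does with some probability $a>0$. With $H_2$ the binary entropy,
$$I(X;Z)\ge H_2(qa)+1-qa-q\log_23 .$$
This exceeds one for small $q>0$.

By Shannon's coding theorem, there is $R>1$ such that, for all large $n$, some $\lceil2^{Rn}\rceil$ words in $\{0,\frac12,1\}^n$ can be decoded with average error at most $\eta$. Let the label be uniform on these words, and present it as a one-hot input. Connect the inputs to $n$ neurons, and each neuron to one score node. The loss is one when the decoder, applied to the scores, is wrong.

A noisy network can transmit the codeword, so it has risk at most $\eta$. A binary network produces at most $2^n$ score vectors. It is therefore correct with probability at most $2^{(1-R)n}$, which is below $\eta$ for large $n$. ∎

**Proof of Theorem 5.2.** Rescale so that $T=1$, and take the thresholds of the binary network to be half-integers.

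A *block* with input $v$ is the average of $K$ noisy ReLUs that all receive $v$. It outputs $h(v)$ plus an error. By Hoeffding's inequality, the error exceeds $\frac1{32}$ in absolute value with probability at most $2e^{-K/512}$. We will use $O(NR)$ blocks. With $K=O(\log(NR/p))$, all their errors are at most $\frac1{32}$ with probability at least $1-p$. We work on this event.

Inputs represent themselves exactly. Suppose that the nodes before $j$ are represented within $\eta$, and let $\theta_j$ be the threshold of $j$. Then
$$\zeta=\sum_iw_{ij}\hat s_i-\theta_j$$
has the correct sign, and $|\zeta|\ge\frac14$. A block with input $\frac12+2\zeta$ therefore gives $s=s_j$ within $\frac1{32}$.

Now suppose that we have an affine form $\hat s=s+e$ with $|e|\le1/(2G)$, where $G\ge2$. Add two blocks with inputs $\frac12+G\hat s$ and $\frac12+G(\hat s-1)$. Their noiseless outputs are $\frac12+Ge$ and $0$ if $s=0$. They are $1$ and $\frac12+Ge$ if $s=1$. In both cases the sum of the two blocks is
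$$V=\tfrac12+s+Ge+e',\qquad|e'|\le\tfrac1{16}.$$
The affine form
$$\frac{G\hat s-V+\frac12}{G-1}=s-\frac{e'}{G-1}$$
has error at most $1/(8G)$. So $G$ may be replaced by $4G$. Starting from $G=16$, we reach error $\eta$ in $O(R)$ rounds. ∎

**Proof of Theorem 5.3.** *Part 1.* Complementing some cells, we may assume that $A(0)=0$. For each ternary $w$, choose $c(w)$ with $A(c(w))=w$.

The integer vectors $(c(w),w)$ lie in the graph of $A$, so they have real rank at most $m$. Reduction modulo $2$ cannot raise the rank. Their span $V$ over $\mathbb F_2$ therefore has dimension at most $m$.

The projection of $V$ to the last $k$ coordinates is onto. The $2^k$ vectors $w\in\{-1,1\}^k$ have distinct codes $c(w)$, so they give $2^k$ distinct elements of a single fibre. Hence $\dim V\ge2k$.

*Part 2.* We may assume that $m\le2k$. Put $n=m+k$ and $q=\tau/3$. Choose an integer $r\ge1$ with
$$\log_2\big(1+(1-2q)^r\big)\le\tau/3.$$
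Below, $o(1)$ tends to zero with $\eta$, uniformly in $k$. Bars denote reduction modulo $2$, and entropies are in bits.

Let $P$ be the product law under which each weight is $0$ with probability $q$ and is otherwise a fair sign. Some $A\in\mathcal A$ serves a set of $P$-measure at least $2^{-\eta k}$. Let $Q$ be $P$ conditioned on this set, so that $Q\le2^{\eta k}P$. Fix a code $c(w)$ for each $w$ in the set.

Draw $w^1,\dots,w^r$ independently from $Q$, and put
$$v=\sum_{t=1}^r\big(c(w^t),w^t\big)\in\mathbb Z^n.$$
We bound $H(\bar v)$ from both sides.

For the lower bound, write $w=w^1$ and $c=c(w)$. The chain rule and further conditioning give
$$H(\bar v)\ge H\Big(\sum_t\bar w^t\Big)+H(c\mid\bar w)\ge H\Big(\sum_t\bar w^t\Big)+H(w\mid\bar w)-H(w\mid c). \tag{11}$$
We estimate the three terms in turn.

- Each value of $\sum_t\bar w^t$ has probability at most $2^{r\eta k}\big((1+(1-2q)^r)/2\big)^k$. So the first term is at least $(1-\tau/3-r\eta)k$.
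- Let $|w|$ count the nonzero entries. Under $P$, the signs are uniform given $\bar w$. The chain rule for relative entropy gives $\mathbb E_Q|w|-H(w\mid\bar w)\le D(Q\|P)\le\eta k$. As $P$ is a product, the relative entropies of the coordinates sum to at most $\eta k$. Pinsker's inequality then gives $\mathbb E_Q|w|\ge(1-q-\sqrt\eta)k$.
- Rounding $A(c)$ recovers all but $4\eta^2k$ entries of $w$. So $H(w\mid c)\le(H_2(4\eta^2)+4\eta^2)k$ for small $\eta$.

Substituting in (11), we obtain
$$H(\bar v)\ge\big(2-2\tau/3-o(1)\big)k. \tag{12}$$

For the upper bound, let $Z$ contain one possible value of $v$ from each residue class that occurs. Each element of $Z$ has norm at most $r\sqrt n$. It also lies within $r\eta\sqrt n$ of a fixed $m$-dimensional affine subspace, namely $r$ times the graph of $A$.

Put $J=\lfloor\log_2(1/\eta)\rfloor$. The $|Z|^J$ sums $\sum_{j<J}2^jv_j$ with $v_j\in Z$ are distinct, since we can find $v_0$ from the residue, subtract it, halve, and repeat. They lie in the orthogonal product of an $m$-dimensional ball of radius $2^Jr\sqrt n$ and an $(n-m)$-dimensional ball of radius $r\sqrt n$.

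The unit cubes centred at these sums have disjoint interiors, and they fit in the product with both radii doubled. By the Gaussian integral, a ball of radius $\sqrt n$ in dimension at most $n$ has volume at most $(2\pi e)^{n/2}$. Comparing volumes gives $|Z|^J\le2^{Jm}(36r)^n$. Therefore
$$H(\bar v)\le\log_2|Z|\le m+\frac{3k\log_2(36r)}J=m+o(1)\,k .$$
Together with (12), this gives $m\ge(2-\tau)k$ for small $\eta$. ∎
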